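\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}

\begin{document}
\title{\bf The BDS Test on Logarithmic GARCH Residuals\\ Needs $8/3$ Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BDS test, and its revision by Luo, Bai, Hu and Wang, need no moments when applied to an i.i.d.\ sample. As GARCH diagnostics they are applied to the logarithms of the squared residuals, which removes the effect of a $\sqrt T$-consistent estimator. The Gaussian quasi-maximum likelihood estimator, however, is slower than $\sqrt T$ when the innovations $e_t$ are heavy-tailed. We ask how heavy a tail the logarithm can absorb. For a strictly stationary GARCH$(p,q)$ model with a smooth innovation density, we prove that both statistics are asymptotically standard normal for all embedding dimensions and radii if and only if $x^{8/3}P(|e_t|>x)\to0$. Regular variation is not assumed. The threshold comes from an expansion, valid for every consistent estimator, in which the estimation error enters through an explicit quadratic form. Whenever this form is nonzero, a power tail of index $8/3$ gives a limit that is a normal variable plus a quadratic form in an independent $4/3$-stable vector, and a smaller index makes the tests reject the correct model with probability tending to one.
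\end{abstract}

\noindent{\small MR Subject Classification: Primary 62G10; Secondary 62M10, 62E20.\\
Keywords: BDS test, correlation integral, GARCH residuals, heavy tails, over-rejection.}

\section{Introduction}

A fitted time series model is commonly checked by testing its residuals for independence. In finance, a standard tool for this is the BDS test of Brock et al.\ (1996), which is built on the correlation integral. One reason for its use is that it tolerates heavy tails: De Lima (1997) found that, unlike its competitors, it does not require a fourth moment. Its finite sample behavior was improved by Luo et al.\ (2020) and by Luo et al.\ (2024), whose revised BDS (RBDS) test refines both the centering and the variance.

Residuals differ from innovations by an estimation error, and for ARCH-type models this error changes the null distribution. De Lima (1996) gave conditions under which the effect disappears when each residual is replaced by the logarithm of its square. Further limit theorems for residuals were obtained by Lai (2000) and Genest et al.\ (2007). Caporale et al.\ (2005) varied the moment and memory properties of a GARCH$(1,1)$ process in simulations, and found the size of the logarithmic test close to nominal even when most of De Lima's conditions fail. Fernandes and Preumont (2012) also found that the logarithm removes most of the size distortion. Luo et al.\ (2024) observed the same for the RBDS test, and they recommend the transformation.

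Thus the test is valued because it needs no fourth moment, and it is applied after a logarithm because parameters are estimated. These two arguments do not combine. To our knowledge, all the theory for the residual test assumes a $\sqrt T$-consistent estimator. Hall and Yao (2003) and Mikosch and Straumann (2006) showed that the Gaussian quasi-maximum likelihood estimator (QMLE) is slower, with a stable limit, when the innovations have tail index between $2$ and $4$. Rates under moment conditions are given by Berkes and Horv\'ath (2003). It is therefore natural to ask how many moments the recommended procedure needs as a whole.

In this paper, we show that the answer is $8/3$. After the logarithm, an estimation error $\hat\delta$ shifts the statistic by $\sqrt T\,Q(\hat\delta)$, where $Q$ is an explicit quadratic form. For tail index $\kappa\in(2,4)$ the error of the QMLE has order $T^{2/\kappa-1}$, so the shift has order $T^{4/\kappa-3/2}$, and the exponent changes sign at $\kappa=8/3$. We prove a necessary and sufficient version of this statement with no regularity assumption on the tail, and we find the limit laws at and beyond the threshold. In particular, the test is valid for Student innovations with $3$ or $4$ degrees of freedom, which the $\sqrt T$ theory does not cover.

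Some of the ideas are borrowed. That a statistic with no first-order estimation effect tolerates errors of size $o_P(T^{-1/4})$ is a familiar principle in semiparametric inference; see Chernozhukov et al.\ (2018). Our bounds on the volatility filter follow Berkes et al.\ (2003) and Francq and Zako\"ian (2004). We also use the coupling of Wu (2005), the conditioning principle of Jakubowski (1986), the decoupling argument of Costello et al.\ (2006), and the classical device of P\'olya peaks.

Section 2 introduces the model and the tests. Section 3 gives the expansion for an arbitrary consistent estimator. Section 4 gives the threshold for the QMLE, and Section 5 concludes. The longer proofs are in the appendixes.

\section{The BDS Test on GARCH Residuals}

\subsection{Notation}

We observe $X_1,\dots,X_T$ from the model
\begin{equation}\label{model}
X_t=\sigma_te_t,\qquad
\sigma_t^2=a_0+\sum_{i=1}^qa_iX_{t-i}^2+\sum_{j=1}^pb_j\sigma_{t-j}^2,
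\end{equation}
where $q\ge1$, $p\ge0$, and the $e_t$ are i.i.d.\ with mean $0$ and variance $1$. True parameter values carry a star. We assume the following throughout.
\begin{itemize}
\item[(A1)] The true parameter is interior to a compact set $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ on which $\sum b_j<1$. The polynomials $\sum_{i\ge1}a_i^*x^i$ and $1-\sum b_j^*x^j$ have no common root. The top Lyapunov exponent is negative, and $\{X_t\}$ is the strictly stationary solution (Bougerol and Picard (1992)).
\item[(A2)] The variable $u_t=\log e_t^2$ has a density $f$ with unbounded support and a bounded continuous derivative.
\end{itemize}
Normal and Student innovations satisfy (A2).

A prime denotes an independent copy, $\top$ the transpose, and $\|\cdot\|$ the maximum norm. We write $I_\epsilon(x)$ for the indicator of $x<\epsilon$. The density of $u_0-u_0'$ is $f_*(x)=\int f(y)f(y+x)\,dy$. It is even and has a bounded continuous derivative.

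We separate the scale $a_0$ from the other parameters. Put $\gamma_i=a_i/a_0$ and $\theta=(\gamma_1,\dots,\gamma_q,b_1,\dots,b_p)$. The stationary volatility filter is $a_0h_t(\theta)$, where
\begin{equation}\label{filter}
h_t(\theta)=\sum_{n\ge0}\psi_n(b)\Big(1+\sum_{i=1}^q\gamma_iX_{t-n-i}^2\Big),
\qquad \sum_{n\ge0}\psi_n(b)x^n=\frac1{1-\sum_jb_jx^j}.
\end{equation}
Define
\[
\ell_t=\log h_t,\quad \Delta_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*),\quad
d_t=\nabla\ell_t(\theta^*)-\E\nabla\ell_0(\theta^*),\quad \Sigma=\E d_0d_0^\top .
\]
The computable filter $\tilde\sigma_t^2(a_0,\theta)$ follows the recursion in \eqref{model}, with all presample values of $X^2$ and $\sigma^2$ set to $X_1^2$. The QMLE minimizes $\sum_{t\le T}(\log\tilde\sigma_t^2+X_t^2/\tilde\sigma_t^2)$ over $\Theta$. Under our assumptions it is strongly consistent, by Theorem 2.1 of Francq and Zako\"ian (2004).

\subsection{The BDS and RBDS tests}

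For an estimator $(\hat a_0,\hat\theta)$, put $\hat\delta=\hat\theta-\theta^*$ and $\hat u_t=\log\{X_t^2/\tilde\sigma_t^2(\hat a_0,\hat\theta)\}$. Fix an embedding dimension $m\ge2$ and a radius $\epsilon>0$. The radius actually used may depend on the data, subject to
\begin{itemize}
\item[(A3)] $\hat\epsilon-\epsilon=O_P(T^{-1/4}+|\hat\delta|)$.
\end{itemize}
The correlation integral of the logarithmic residuals is
\[
C_{k,T}=\binom{T-k+1}{2}^{-1}\sum_{1\le t<s\le T-k+1}\ \prod_{j=0}^{k-1}I_{\hat\epsilon}(|\hat u_{t+j}-\hat u_{s+j}|).
\]
Let $g(x)=P(|x-u_0|<\epsilon)$, $\omega_1=\E g(u_0)$ and $\omega_2=\E g(u_0)^2$. These two constants are estimated by $\hat\omega_1=C_{1,T}$ and by the average $\hat\omega_2$ of $I_{\hat\epsilon}(|\hat u_t-\hat u_s|)I_{\hat\epsilon}(|\hat u_s-\hat u_r|)$ over distinct indices. The BDS variance is
\[
V^2=V^2(\omega_1,\omega_2)=4\Big[\omega_2^m+2\sum_{k=1}^{m-1}\omega_2^{m-k}\omega_1^{2k}+(m-1)^2\omega_1^{2m}-m^2\omega_2\omega_1^{2m-2}\Big].
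\]
Our results hold for every statistic of the form
\begin{equation}\label{stat}
M_T=\frac{C_{m,T}-\mu_{m,T}}{\nu_{m,T}},\qquad
\mu_{m,T}=\hat\omega_1^m+O_P(T^{-1}),\qquad
T\nu_{m,T}^2=V^2(\hat\omega_1,\hat\omega_2)+o_P(1),
\end{equation}
with $\nu_{m,T}>0$. The BDS statistic has no correction terms. The RBDS construction of Luo et al.\ (2024) adds terms of order $T^{-1}$ to the centering and of order $T^{-2}$ to the variance, so it also has this form. The explicit constants in those corrections play no role here. The size at nominal level $\alpha\in(0,1)$ is
\[
\alpha_T=P(|M_T|>z_{\alpha/2}).
\]

The leading term of $M_T$ will be the normalized martingale
\begin{equation}\label{NT}
N_T=\frac1{V\sqrt T}\sum_{t=1}^T\{g(u_t)-\omega_1\}G_t,\qquad
G_t=2\sum_{k=1}^{m-1}\omega_1^{m-1-k}\Big\{\prod_{j=1}^kg(u_{t-j})-\omega_1^k\Big\}.
\end{equation}

\section{The Asymptotic Theory of the Residual Statistic}

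Let $E_k$ be the event that $|u_{-j}-u_{-j}'|<\epsilon$ for $j=1,\dots,k$. Define
\begin{equation}\label{Q}
\begin{gathered}
\Sigma_k=\E\big[(d_0-d_0')(d_0-d_0')^\top\mid E_k\big],\qquad
D_m(\epsilon)=\sum_{k=1}^{m-1}(\Sigma_k-2\Sigma),\\
Q(v)=V^{-1}\omega_1^{m-1}f_*'(\epsilon)\;v^\top D_m(\epsilon)\,v,
\end{gathered}
\end{equation}
where $f_*'$ is the derivative of $f_*$. The matrix $\Sigma_k-2\Sigma$ measures how the spread between two volatility gradients changes when their last $k$ innovations are close.

\begin{theorem}\label{expansion}
Assume (A1)--(A3). We have $V>0$ and $N_T\dto N(0,1)$. For any estimator with $\hat\delta=o_P(1)$ and $\log\hat a_0=O_P(1)$,
\begin{equation}\label{exp}
M_T=N_T+\sqrt T\,Q(\hat\delta)+o_P\big(1+\sqrt T|\hat\delta|^2\big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\begin{corollary}\label{quarter}
In Theorem \ref{expansion}, if $T^{1/4}\hat\delta$ tends in probability to a constant $v$, then $M_T\dto N(Q(v),1)$. In particular, $M_T\dto N(0,1)$ whenever $\hat\delta=o_P(T^{-1/4})$.
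\end{corollary}
\begin{proof} Apply Slutsky's theorem to \eqref{exp}. \end{proof}

\begin{remark}
The sequence $\hat\theta$ may be deterministic. A filter that is wrong by $o(T^{-1/4})$ is therefore rejected with limiting probability $\alpha$, so the protection against estimation error also costs power. Huang et al.\ (2021) report a simulation in which the logarithmic test misses an inadequate model.
\end{remark}

\begin{remark}
Condition (A3) covers the usual radius, a multiple of the sample standard deviation of the $\hat u_t$, provided $\E u_0^4<\infty$. Indeed, by Lemma \ref{filterlemma} and the triangle inequality, the sample standard deviations of $\{\hat u_t\}$ and $\{u_t\}$ differ by $O_P(|\hat\delta|+T^{-1/2})$.
\end{remark}

The next result shows that the quadratic term is really present.

\begin{proposition}\label{nonzero}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] There is $m_0$ such that, for each $m\ge m_0$, $D_m(\epsilon)\ne0$ for all sufficiently small $\epsilon$. There are arbitrarily small $\epsilon>0$ with $f_*'(\epsilon)<0$.
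\item[(ii)] Let $\E e_0^4=\infty$, and fix any $m\ge2$ and $\epsilon>0$. If $a_1^*,\dots,a_q^*$ are multiplied by a sufficiently small $\eta>0$, then $D_m(\epsilon)\ne0$.
\item[(iii)] For Student innovations, $f_*'(\epsilon)<0$ for every $\epsilon>0$, and for each $m\ge m_0$ the radii at which $Q\equiv0$ are isolated.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix C. \end{proof}

\section{The Moment Threshold}

In this section the estimator is the QMLE and (A1)--(A3) hold. Put
\[
L=\limsup_{x\to\infty}\,x^{8/3}P(|e_0|>x)\in[0,\infty].
\]

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] If $L=0$, then $M_T\dto N(0,1)$.
\item[(ii)] If $0<L<\infty$ and $Q\not\equiv0$, then $\liminf\alpha_T\ge\alpha$ and $\alpha<\limsup\alpha_T<1$.
\item[(iii)] If $L=\infty$ and $Q\not\equiv0$, then $\limsup\alpha_T=1$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

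\begin{corollary}\label{iff}
For each model satisfying (A1) and (A2), and each $\alpha\in(0,1)$, the following are equivalent:
\begin{itemize}
\item[(a)] $x^{8/3}P(|e_0|>x)\to0$;
\item[(b)] $M_T\dto N(0,1)$ for all $m\ge2$ and $\epsilon>0$;
\item[(c)] $\limsup\alpha_T\le\alpha$ for all $m\ge2$ and $\epsilon>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{main}(i) shows that (a) implies (b), and (b) clearly implies (c). By Proposition \ref{nonzero}(i), some pair $(m,\epsilon)$ has $Q\not\equiv0$. For this pair, Theorem \ref{main} shows that (c) forces $L=0$.
\end{proof}

Condition (a) holds if $\E|e_0|^{8/3}<\infty$, and it fails if $\E|e_0|^r=\infty$ for some $r<8/3$. For power tails we can also identify the limit laws.

\begin{theorem}\label{stable}
Let $P(|e_0|>x)\sim c_0x^{-\kappa}$ with $c_0>0$ and $2<\kappa\le8/3$. Let $S$ be the $\kappa/2$-stable vector with
\[
\log\E\exp(iv^\top S)=\frac\kappa2\,\E\int_0^\infty\big\{\exp(ixv^\top d_0)-1-ixv^\top d_0\big\}x^{-\kappa/2-1}dx .
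\]
\begin{itemize}
\item[(i)] If $\kappa=8/3$, then $M_T\dto N+c_0^{3/2}Q(\Sigma^{-1}S)$, where $N\sim N(0,1)$ is independent of $S$.
\item[(ii)] If $\kappa<8/3$, then $T^{3/2-4/\kappa}M_T\dto c_0^{4/\kappa}Q(\Sigma^{-1}S)$.
\end{itemize}
If $Q\not\equiv0$, then $Q(\Sigma^{-1}S)\ne0$ almost surely. In that case $\alpha_T$ tends to a limit in $(\alpha,1)$ in case (i), and to $1$ in case (ii).
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\begin{remark}
The over-rejection studied by Luo et al.\ (2024) fades as $T$ grows. The one found here does not, and no correction of the form \eqref{stat} removes it. By Corollary \ref{quarter}, it is removed by any estimator of $\theta$ with error $o_P(T^{-1/4})$. The least absolute deviations estimator of Peng and Yao (2003) is one such choice under their conditions. Its different normalization of $e_t$ rescales $a_0,\dots,a_q$ together and leaves $\theta$ unchanged.
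\end{remark}

\section{Conclusions}

With the logarithmic transformation, the BDS and RBDS tests tolerate estimation errors of size $o_P(T^{-1/4})$. For the Gaussian QMLE this lowers the moment requirement from $4$, which the $\sqrt T$ theory needs, to the sharp condition $x^{8/3}P(|e_t|>x)\to0$. Beyond this threshold the estimator should be changed.

Our results are asymptotic and concern pure GARCH models. We have not treated EGARCH models or an estimated conditional mean. At a pair $(m,\epsilon)$ where $Q$ vanishes identically, the tail condition remains sufficient, but we do not claim that it is necessary for that single pair.

\appendix
\section{Appendix A: Proof of Theorem \ref{expansion}}

The constants $c>0$ and $\rho\in(0,1)$ may change from line to line, and $\|\cdot\|_r$ is the $L^r$ norm. For a function $\xi$ of the innovations, $\xi^{[n]}$ is obtained by replacing $e_t$ by $e_t'$ for all $t\le-n$. If $\xi_t=\xi(e_{t+m},e_{t+m-1},\dots)$ and $r\ge2$, then
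\begin{equation}\label{wu}
\Big\|\sum_{t=1}^n(\xi_t-\E\xi_t)\Big\|_r\le c_r\sqrt n\sum_{j\ge-m}\|\xi_0-\xi_0^{[j]}\|_r .
\end{equation}
To see this, let $\mathcal F_t=\sigma(e_s:s\le t)$ and write $\xi_t-\E\xi_t$ as the sum over $j$ of $\E(\xi_t|\mathcal F_{t-j})-\E(\xi_t|\mathcal F_{t-j-1})$. For fixed $j$ these are martingale differences of norm at most $2\|\xi_0-\xi_0^{[j]}\|_r$, and Burkholder's inequality applies.

\begin{lemma}\label{filterlemma}
There is a closed ball $U$ centered at $\theta^*$ with the following properties.
\begin{itemize}
\item[(a)] $R_t=\sup_U(|\nabla\ell_t|+|\nabla^2\ell_t|)$ has all moments, and $\sup_U\exp(-\Delta_t)\in L^2$.
\item[(b)] For each $r\ge2$, $\sup_U\|\ell_0-\ell_0^{[n]}\|_r\le c_r\rho_r^n$ with $\rho_r<1$. Also $\sum_{t\le T}d_t=O_P(\sqrt T)$.
\item[(c)] Uniformly for $\theta\in U$ and $a_0$ in a compact subset of $(0,\infty)$, the difference $\tilde\sigma_t^2-a_0h_t$ and its gradient are bounded by $\Gamma\rho^t$, where $\Gamma<\infty$ almost surely.
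\item[(d)] $\Sigma$ is positive definite.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $X_t^2$ is a coordinate of the solution of a vector recursion whose i.i.d.\ matrices $A_t$ and intercepts are affine in $e_t^2$ (Bougerol and Picard (1992)). The Lyapunov exponent is negative and $\E|A_1|<\infty$, so $\E|A_1\cdots A_n|^s\le c\rho^n$ for some $s\in(0,1)$; see Berkes et al.\ (2003). Hence
\begin{equation}\label{frac}
\E|X_0|^{2s}<\infty,\qquad \E|X_0^2-(X_0^{[n]})^2|^s\le c\rho^n .
\end{equation}

(a) Let $w_n(\theta)$ be the $n$th summand in \eqref{filter}. The polynomial $\psi_n$ has nonnegative coefficients and degree at most $n$. On a small ball, all coordinates of $\theta$ are bounded away from $0$ and $\psi_n\le c\rho^n$. There the first two derivatives of $w_n$ are bounded by $c(1+n)^2w_n$. Since $h_t\ge\max(1,w_n)$,
\[
\big\|\sup_Uw_n/h_t\big\|_r\le\big(\E\sup_Uw_n^s\big)^{1/r}\le c\rho^{ns/r}.
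\]
Summing over $n$ gives the claim on $R_t$. Next choose $\eta>0$ with $(1+\eta)\rho^{s/2}<1$, and shrink $U$ until $w_n(\theta^*)\le2(1+\eta)^nw_n(\theta)$ on $U$. Then $\exp(-\Delta_t)\le2\sum_n(1+\eta)^nw_n/h_t$, whose supremum is in $L^2$.

(b) Since $h_0\ge1$, we have $|\ell_0-\ell_0^{[n]}|^r\le\log^r(1+|h_0-h_0^{[n]}|)\le c_r|h_0-h_0^{[n]}|^s$. The first claim now follows from \eqref{filter} and \eqref{frac}. Approximating the gradient by difference quotients with step $\rho_2^{n/2}$ and using (a) gives $\|d_0-d_0^{[n]}\|_2\le c\rho_2^{n/2}$. Then \eqref{wu} gives the second claim.

(c) The difference solves $x_t=\sum b_jx_{t-j}$ for $t>q$. It is therefore a combination of finitely many $\psi_{t-j}(b)$, with coefficients that are smooth in the parameters and do not depend on $t$.

(d) Suppose $v^\top\nabla h_t(\theta^*)=\zeta h_t(\theta^*)$ for a constant $\zeta$. Let $\mathcal A=\sum\gamma_i^*x^i$ and $\mathcal B=1-\sum b_j^*x^j$. Let $\mathcal V$ and $\mathcal W$ be the polynomials without constant term whose coefficients are the $\gamma$-part and the $b$-part of $v$. Since $X_t^2$ is nondegenerate given the past, we may equate the coefficients of the lagged $X^2$ and the constant terms. This gives
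\[
\mathcal{VB}+\mathcal{AW}=\zeta\mathcal{AB},\qquad \mathcal W(1)=\zeta\mathcal B(1).
\]
By (A1), $x\mathcal B$ divides $\mathcal W$, whose degree is at most $p$. So $\mathcal W=0$, then $\zeta=0$, and then $\mathcal V=0$.
\end{proof}

Fix $k\le m$ and put $n=T-k+1$. Write $\langle\xi_t\rangle=n^{-1}\sum_{t=1}^n(\xi_t-\E\xi_t)$. Let $\vartheta=(\theta,\varepsilon)$ range over $U\times[\epsilon/2,2\epsilon]$, and let $\vartheta^*=(\theta^*,\epsilon)$.

\begin{lemma}\label{uniform}
Let $\varpi\equiv1$ or $\varpi(\vartheta)=T^{-1}+|\vartheta-\vartheta^*|$. Let $\xi_t(\vartheta)$ be as in \eqref{wu}, possibly depending on $T$. Suppose that its Lipschitz constant in $\vartheta$ has $L^2$ norm at most $cT^3$, and that for every $r\ge2$ and $j\ge1$,
\[
\|\xi_0(\vartheta)\|_r\le c_r\varpi(\vartheta),\qquad
\|\xi_0(\vartheta)-\xi_0^{[j]}(\vartheta)\|_r\le c_rT^3\rho_r^j .
\]
Then $\big\|\sup_\vartheta|\langle\xi_t(\vartheta)\rangle|/\varpi(\vartheta)\big\|_2=O(T^{-2/5})$, uniformly over families with the same constants.
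\end{lemma}

\begin{proof}
In \eqref{wu}, use the first bound for $j$ up to a large multiple of $\log T$ and the second bound afterwards. This gives $\|\langle\xi_t(\vartheta)\rangle\|_r\le c_r\varpi(\vartheta)T^{-1/2}\log T$. A net of mesh $T^{-5}$ has $O(T^{5(p+q+1)})$ points. For large $r$, the maximum of the ratio over the net therefore has $L^r$ norm $O(T^{-2/5})$. Moving to the nearest net point changes $\varpi$ by a factor of at most $2$. The largest change in $\langle\xi_t\rangle$ has $L^2$ norm $O(T^{-2})$, while $\varpi\ge T^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Put $u_t(\theta)=u_t-\Delta_t(\theta)$, $Y_t(\theta)=(u_t(\theta),\dots,u_{t+k-1}(\theta))^\top$ and
\[
c_k(\vartheta)=P(\|Y_0(\theta)-Y_0'(\theta)\|<\varepsilon).
\]
By Lemma \ref{filterlemma}(c), uniformly in $t$,
\begin{equation}\label{res}
\hat u_t=u_t(\hat\theta)+\log(a_0^*/\hat a_0)+O_P(1)\rho^t .
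\end{equation}
The common shift does not affect distances. After it is removed, the mean absolute difference between $\hat u_t$ and $u_t$ is $o_P(1)$. Since $u_0$ has a continuous law, $\hat\omega_1$ and $\hat\omega_2$ are consistent.

\emph{Step 1: the random part.}
We first note that the probability that $Y_0(\theta)$ lies in a box is Lipschitz in $\theta$ and in the endpoints of the box. If the endpoints move by at most $x$ and $\theta$ moves to $\bar\theta$, the event can change only when some $u_j$ lies within $x+R_j|\theta-\bar\theta|$ of one of two $\mathcal F_{j-1}$-measurable points. Since $R_j$ is also $\mathcal F_{j-1}$-measurable and $f$ is bounded, this has probability at most $c(x+|\theta-\bar\theta|)$.

Let $\tau_\varepsilon$ be the average, over $x\in[0,1/T]^k$, of the indicators of the boxes $\prod_j[-\varepsilon-x_j,\varepsilon+x_j]$. It is a product of trapezoids, and its Fourier transform satisfies
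\begin{equation}\label{four}
|\hat\tau_\varepsilon(x)|\le c\prod_{j=1}^k\min(1,|x_j|^{-1},Tx_j^{-2}).
\end{equation}
The function $F_\vartheta(y)=\E\tau_\varepsilon(y-Y_0(\theta))$ is Lipschitz in $(y,\vartheta)$, uniformly in $T$. Let
\[
\mathcal U(\vartheta)=n^{-2}\sum_{s,t\le n}\tau_\varepsilon(Y_s(\theta)-Y_t(\theta)).
\]
Expanding the empirical measure around its mean and using Fourier inversion, we get
\[
\mathcal U(\vartheta)=c_k(\vartheta)+O(T^{-1})+2\langle F_\vartheta(Y_t(\theta))\rangle
+(2\pi)^{-k}\int\hat\tau_\varepsilon(x)\,\big|\langle\exp(ix^\top Y_t(\theta))\rangle\big|^2dx .
\]
For each $x$ with $\|x\|\le T^3$, Lemma \ref{filterlemma} shows that Lemma \ref{uniform} applies to $\exp(ix^\top Y_t(\theta))$ with $\varpi\equiv1$. The bound \eqref{four} has integral $O(\log^kT)$, and its integral over $\|x\|>T^3$ is $O(T^{-1})$. So the last term is $O_P(T^{-3/4})$ uniformly in $\vartheta$.

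Next take $\varpi=T^{-1}+|\vartheta-\vartheta^*|$ and
\[
\xi_t(\vartheta)=F_\vartheta(Y_t(\theta))-\prod_{j=0}^{k-1}g(u_{t+j}).
\]
The Lipschitz property gives $|\xi_t|\le c(1+\sum_{j<k}R_{t+j})\varpi$. Together with Lemma \ref{filterlemma}, it also gives the other hypotheses of Lemma \ref{uniform}.

With probability tending to one, the error in \eqref{res} is at most $1/T$ for all $t>\log^2T$. Then $C_{k,T}$ lies between $\mathcal U(\hat\theta,\hat\epsilon-3/T)$ and $\mathcal U(\hat\theta,\hat\epsilon+3/T)$, up to $O(T^{-1}\log^2T)$. With $\hat\vartheta=(\hat\theta,\hat\epsilon)$, condition (A3) now yields
\begin{equation}\label{step1}
C_{k,T}=c_k(\hat\vartheta)+2\Big\langle\prod_{j=0}^{k-1}g(u_{t+j})\Big\rangle
+O_P\big(T^{-2/5}(T^{-1/4}+|\hat\delta|)\big).
\end{equation}
Since $|\hat\delta|\le T^{-1/4}+T^{1/4}|\hat\delta|^2$, the remainder is $o_P(T^{-1/2}+|\hat\delta|^2)$.

\emph{Step 2: the deterministic part.}
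Let $J_t=I_\varepsilon(|u_t(\theta)-u_t'(\theta)|)$ and $H_\varepsilon(y)=\int_{y-\varepsilon}^{y+\varepsilon}f_*$. Conditioning on the past of both copies gives
\[
c_{k+1}-c_kc_1=\Cov\big(J_{-1}\cdots J_{-k},\,H_\varepsilon(\Delta_0-\Delta_0')\big).
\]
The function $H_\varepsilon$ is even. The ratio $\{H_\varepsilon(y)-H_\varepsilon(0)\}/y^2$ is bounded, and it tends to $f_*'(\epsilon)$ as $(y,\varepsilon)\to(0,\epsilon)$. With $\delta=\theta-\theta^*$, we have
\[
|\Delta_0-\Delta_0'-\delta^\top(d_0-d_0')|\le(R_0+R_0')|\delta|^2 .
\]
By dominated convergence, as $\vartheta\to\vartheta^*$,
\[
H_\varepsilon(\Delta_0-\Delta_0')-H_\varepsilon(0)=f_*'(\epsilon)\{\delta^\top(d_0-d_0')\}^2+o(|\delta|^2)\quad\text{in }L^1.
\]
Also $J_{-1}\cdots J_{-k}$ tends in probability to the indicator of $E_k$, and $P(E_k)=\omega_1^k$. Therefore
\[
c_{k+1}-c_kc_1=f_*'(\epsilon)\,\omega_1^k\,\delta^\top(\Sigma_k-2\Sigma)\delta+o(|\delta|^2).
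\]
Telescoping gives
\begin{equation}\label{step2}
c_m-c_1^m=\sum_{k=1}^{m-1}c_1^{m-1-k}(c_{k+1}-c_kc_1)
=\omega_1^{m-1}f_*'(\epsilon)\,\delta^\top D_m(\epsilon)\delta+o(|\delta|^2).
\end{equation}

\emph{Step 3: conclusion.}
Write $g_t=g(u_t)$. From
\[
\prod_{j<m}g_{t+j}-\omega_1^m=\sum_{k=0}^{m-1}\omega_1^{m-1-k}(g_{t+k}-\omega_1)\prod_{j<k}g_{t+j}
\]
and a shift of the time index, we obtain
\begin{equation}\label{step3}
2\Big\langle\prod_{j<m}g_{t+j}\Big\rangle-2m\omega_1^{m-1}\langle g_t\rangle
=\frac1T\sum_{t=1}^T(g_t-\omega_1)G_t+O(T^{-1}).
\end{equation}
Summing autocovariances shows that $T$ times the variance of the left side tends to $V^2$. Hence $V^2=(\omega_2-\omega_1^2)\E G_0^2$. The function $g$ vanishes at infinity, $\omega_1>0$, and $u_0$ is unbounded, so $g_0$ is nondegenerate. Since $G_0$ is a nonconstant multi-affine function of $g_{-1},\dots,g_{1-m}$, it follows that $V>0$. The central limit theorem for stationary ergodic martingale differences gives $N_T\dto N(0,1)$.

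Finally, expand $C_{1,T}^m$ around $c_1(\hat\vartheta)$. By \eqref{step1}, the second-order term is $O_P(T^{-4/5})$, and $c_1(\hat\vartheta)\to\omega_1$ in probability. Combining \eqref{stat} with \eqref{step1}--\eqref{step3} gives \eqref{exp}.
\end{proof}

\section{Appendix B: Proofs of Theorems \ref{main} and \ref{stable}}

We first eliminate the scale from the likelihood equations, so that no rate for $\hat a_0$ is needed. A bar denotes an average over $t\le T$.

\begin{lemma}\label{qmle}
For any constants $\mu_T\to1$, the QMLE satisfies
\[
\hat\delta=\{\Sigma^{-1}+o_P(1)\}\Big\{\frac1T\sum_{t=1}^T(e_t^2-\mu_T)d_t+o_P(T^{-1/2})\Big\}.
\]
\end{lemma}

\begin{proof}
The first-order conditions hold with probability tending to one. By Lemma \ref{filterlemma}(c), replacing $\tilde\sigma_t^2$ by $a_0h_t$ changes them by at most $O_P(1)\sum_t\rho^t(1+X_t^2)(1+R_t)$, which is $O_P(1)$ by \eqref{frac}. With $r_t=(a_0^*/\hat a_0)e_t^2\exp(-\Delta_t(\hat\theta))$, they read
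\[
\sum_t(r_t-1)=O_P(1),\qquad \sum_t(r_t-1)\nabla\ell_t(\hat\theta)=O_P(1).
\]
Subtract $\overline{\nabla\ell}(\hat\theta)$ times the first equation from the second. This gives $\Phi_T(\hat\theta)=O_P(T^{-1})$, where
\[
\Phi_T(\theta)=\frac1T\sum_te_t^2\exp(-\Delta_t(\theta))\{\nabla\ell_t(\theta)-\overline{\nabla\ell}(\theta)\}.
\]
The Jacobian of $\Phi_T$ is a polynomial in sample means of continuous functions on $U$. These have integrable envelopes, by Lemma \ref{filterlemma}(a) and the independence of $e_t$ from the past. By the uniform ergodic theorem, the Jacobian converges uniformly to a continuous limit. At $\theta^*$ the two terms containing $\nabla^2\ell$ cancel, and the limit equals $-\Sigma$. Hence $\hat\delta=\{\Sigma^{-1}+o_P(1)\}\{\Phi_T(\theta^*)+O_P(T^{-1})\}$. Finally,
\[
\Phi_T(\theta^*)=\frac1T\sum_t(e_t^2-\mu_T)d_t-(\overline{e^2}-\mu_T)\bar d,
\]
and the last term is $o_P(T^{-1/2})$ by Lemma \ref{filterlemma}(b).
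\end{proof}

\begin{lemma}\label{joint}
Suppose that, along a sequence of sample sizes, $\mu_T\to1$, $B_T/\sqrt T\to\infty$, and $B_T^{-1}\sum_{t\le T}(e_t^2-\mu_T)$ converges in law. Let $\exp\Psi$ be the characteristic function of the limit, which is infinitely divisible. Put
\[
S_T=B_T^{-1}\sum_{t\le T}(e_t^2-\mu_T)d_t,\qquad \lambda_T=B_T^2T^{-3/2}.
\]
Then $(N_T,S_T)\dto(N,S)$, where $N\sim N(0,1)$ is independent of $S$ and $\E\exp(iv^\top S)=\exp\E\Psi(v^\top d_0)$. Moreover,
\begin{equation}\label{key}
M_T=N_T+\lambda_TQ(\Sigma^{-1}S_T)+o_P(1+\lambda_T).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_T(x,y)$ be the joint characteristic function of $(g(u_0)-\omega_1)/\sqrt T$ and $(e_0^2-\mu_T)/B_T$. The assumed convergence is equivalent to $T\{\phi_T(0,y)-1\}\to\Psi(y)$ locally uniformly (Feller (1971), Section XVII.1). For any characteristic function $\phi$, the function $|1-\phi|^{1/2}$ is subadditive, by the Cauchy--Schwarz inequality. Hence $T|\phi_T(0,y)-1|\le c(1+y^2)$. Since $g$ is bounded and $\E e_0^2=1$,
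\[
T|\phi_T(x,y)-\phi_T(x,0)-\phi_T(0,y)+1|\le c|xy|\sqrt T/B_T .
\]
Thus $T(\phi_T-1)$ is bounded by $c(1+x^2+y^2)$ and tends locally uniformly to $-(\omega_2-\omega_1^2)x^2/2+\Psi(y)$.

The $t$th summand of $xN_T+v^\top S_T$ has conditional characteristic function, at argument $1$ and given $\mathcal F_{t-1}$, equal to $\phi_{T,t}=\phi_T(xG_t/V,v^\top d_t)$. The preceding bounds and the ergodic theorem give, in probability,
\[
\max_t|\phi_{T,t}-1|\to0,\qquad \sum_t|\phi_{T,t}-1|=O_P(1),\qquad
\sum_t(\phi_{T,t}-1)\to-\frac{x^2}2+\E\Psi(v^\top d_0).
\]
So $\prod_t\phi_{T,t}$ tends in probability to the exponential of this limit. The conditioning principle (Jakubowski (1986)) states that if such a product tends in probability to a nonzero constant, the characteristic function of the sum tends to the same constant. The limit is continuous in $(x,v)$, so the joint convergence follows.

Lemma \ref{qmle} now gives $\hat\delta=(B_T/T)\{\Sigma^{-1}S_T+o_P(1)\}$, and \eqref{key} follows from Theorem \ref{expansion}.
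\end{proof}

The form $Q$ need not be definite, so we must show that the limit avoids its zero set.

\begin{lemma}\label{anti}
Let $\Psi$ be the exponent of a nondegenerate infinitely divisible law, and let $S^{(K)}$ have exponent $K\,\E\Psi(v^\top d_0)$. If $Q\not\equiv0$, then $P\{Q(\Sigma^{-1}S^{(K)})=0\}\to0$ as $K\to\infty$. If the law is stable, this probability is $0$ for every $K>0$.
\end{lemma}

\begin{proof}
Write $Q(\Sigma^{-1}x)=x^\top Ax$ with $A\ne0$ symmetric, and $S^{(K)}=Y+Z$ with $Y,Z$ i.i.d. Put $\pi_K=\sup_{|v|=1}P\{v^\top(Y-Y')=0\}$. If the form vanishes at $Y+Z$, $Y'+Z$, $Y+Z'$ and $Y'+Z'$, then $(Y-Y')^\top A(Z-Z')=0$. Two applications of the Cauchy--Schwarz inequality therefore give
\[
P\{Q(\Sigma^{-1}S^{(K)})=0\}^4\le P\{(Y-Y')^\top A(Z-Z')=0\}\le2\pi_K .
\]
For the last bound, condition on $Z-Z'$ and note that $P\{A(Z-Z')=0\}\le\pi_K$.

For $W=v^\top(Y-Y')$, with $\varphi$ the standard normal density,
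\[
P(W=0)\le\E\exp(-W^2/2)=\int\exp\{K\,\E\operatorname{Re}\Psi(yv^\top d_0)\}\,\varphi(y)\,dy .
\]
We have $\operatorname{Re}\Psi\le0$, with equality only on a countable set, and $P(v^\top d_0\ne0)>0$. So the expectation in the exponent is negative for almost every $y$. The integral is continuous in $v$ and decreases to $0$ as $K\to\infty$. Dini's theorem gives $\pi_K\to0$. In the stable case $W$ is a nondegenerate stable variable, so $\pi_K=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define
\[
\chi(B)=\E\min(e_0^4/B^2,1)=2B^{-2}\int_0^ByP(e_0^2>y)\,dy,\qquad
L_1=\limsup_{B\to\infty}B^{4/3}\chi(B).
\]
Then $P(e_0^2>B)\le\chi(B)$ and $L\le L_1\le3L$. For each choice of $B_T$ below, we take $\mu_T=\E\min(e_0^2,B_T)$.

\emph{Step 1: $L=0$.}
Fix $x>0$ and let $B_T=xT^{3/4}$. Unless some $e_t^2$ exceeds $B_T$, the sum $\sum_t(e_t^2-\mu_T)d_t$ equals the martingale $\sum_t\{\min(e_t^2,B_T)-\mu_T\}d_t$. By Chebyshev's inequality,
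\[
P\Big\{\Big|\sum_t(e_t^2-\mu_T)d_t\Big|>B_T\Big\}\le(1+\E|d_0|^2)\,T\chi(B_T)\to0 .
\]
Since $x$ is arbitrary, Lemma \ref{qmle} gives $\hat\delta=o_P(T^{-1/4})$. Corollary \ref{quarter} proves (i).

\emph{Step 2: $L<\infty$.}
The sums $B_T^{-1}\sum_t(e_t^2-\mu_T)$ are tight whenever
\begin{equation}\label{tight}
T\chi(xB_T)\le c/x\qquad\text{for all }x\ge1 .
\end{equation}
Indeed, the part truncated at $B_T$ has mean $0$ and variance at most $c$. The expected number of $t$ with $e_t^2>B_T$ is at most $c$, and $P(\max_te_t^2>xB_T)\le c/x$.

If $L<\infty$, then \eqref{tight} holds with $B_T=T^{3/4}$, for which $\lambda_T=1$. By Lemma \ref{joint}, every subsequence has a further subsequence along which $M_T\dto N+Z$, with $Z$ finite and independent of $N$. The function $y\mapsto P(|N+y|>z_{\alpha/2})$ takes values in $[\alpha,1)$ and equals $\alpha$ only at $y=0$. Hence $\liminf\alpha_T\ge\alpha$ and $\limsup\alpha_T<1$.

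\emph{Step 3: choice of sample sizes when $L>0$.}
Choose $y_n\to\infty$ with $y_n^{4/3}\chi(y_n)\to L_1$. The function $B\chi(B)$ is continuous and positive, and it tends to $0$ at infinity because $\E e_0^2<\infty$. Let $B_n$ maximize it over $[y_n,\infty)$. Then
\[
\chi(xB_n)\le\chi(B_n)/x\quad(x\ge1),\qquad B_n^{4/3}\chi(B_n)\ge y_n^{4/3}\chi(y_n),
\]
so $B_n^{4/3}\chi(B_n)\to L_1$. For $K>0$, use the sample sizes $T_n=\lfloor K/\chi(B_n)\rfloor$ with norming constants $B_n$. Then \eqref{tight} holds, and
\[
\lambda_{T_n}\to\lambda:=(L_1/K)^{3/2}\in(0,\infty].
\]
In particular $B_n/\sqrt{T_n}\to\infty$. Pass to a subsequence along which the normalized sums converge for $K=1$, with exponent $\Psi$. Along the same subsequence they converge for every $K$, with exponent $K\Psi$.

This limit is nondegenerate. Take $K=1$ and let $W_n=(e_1^2-e_2^2)/B_n$. A degenerate limit would give $T_n\E(1-\cos yW_n)\to0$ uniformly for $y\in[0,1]$. Integrating over $y$ would give $T_n\E\min(W_n^2,1)\to0$. But $P(e_2^2\le2)\ge1/2$, and $e_1^2-2\ge e_1^2/2$ when $e_1^2\ge4$. Hence
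\[
T_n\E\min(W_n^2,1)\ge\frac{T_n}2\Big\{\frac{\chi(B_n)}4-\frac4{B_n^2}\Big\}\to\frac18 .
\]

\emph{Step 4: over-rejection.}
Let $Z_K=Q(\Sigma^{-1}S^{(K)})$. By Lemma \ref{anti}, $P(Z_K\ne0)\to1$ as $K\to\infty$. If $0<L<\infty$, Lemma \ref{joint} gives $M_{T_n}\dto N+\lambda Z_K$. For large $K$ the limiting rejection probability exceeds $\alpha$, which completes (ii). If $L=\infty$, then $\lambda_{T_n}\to\infty$ and $M_{T_n}/\lambda_{T_n}\dto Z_K$. Thus $\limsup\alpha_T\ge P(Z_K\ne0)$ for every $K$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Take $\mu_T=1$ and $B_T=(c_0T)^{2/\kappa}$. By the stable limit theorem for i.i.d.\ sums, Lemma \ref{joint} applies along the full sequence, with
\[
\Psi(y)=\frac\kappa2\int_0^\infty\{\exp(ixy)-1-ixy\}x^{-\kappa/2-1}dx,\qquad
\lambda_T=c_0^{4/\kappa}T^{4/\kappa-3/2}.
\]
Both limits follow from \eqref{key}. The final assertions follow from Lemma \ref{anti}.
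\end{proof}

\section{Appendix C: Proof of Proposition \ref{nonzero}}

Let $\beta_i$ be the coefficients of the power series $\sum_{i\ge1}a_i^*x^i/(1-\sum b_j^*x^j)$. Then $\beta_1>0$ and $0\le\beta_i\le c\rho^i$. The variables $y_t=(1-\sum b_j^*)h_t(\theta^*)-1\ge0$ satisfy
\begin{equation}\label{y}
y_t=\sum_{i\ge1}\beta_ie_{t-i}^2(1+y_{t-i}).
\end{equation}
In the direction $v=(\gamma^*,0)$, we have $v^\top\nabla\ell_0(\theta^*)=w$, where $w=y_0/(1+y_0)\in[0,1)$. Therefore
\begin{equation}\label{dir}
v^\top D_m(\epsilon)v=\sum_{k=1}^{m-1}\big\{\E[(w-w')^2\mid E_k]-2\Var(w)\big\},
\end{equation}
and $\Var(w)>0$ by Lemma \ref{filterlemma}(d).

\begin{proof}[Proof of (i)]
As $\epsilon\to0$, the law of $(u_0,u_0')$ given $|u_0-u_0'|<\epsilon$ tends to that of $(z,z)$, where $z$ has density $f^2/\!\int f^2$. The variable $w$ is bounded and continuous in $u_{-1},\dots,u_{-k}$. So $\E[(w-w')^2\mid E_k]$ tends to a limit $\Lambda_k$. This limit is the value of $\E(w-w')^2$ when $u_{-j}$ and $u_{-j}'$ are both replaced by $z_j$ for $j\le k$, the $z_j$ being independent copies of $z$.

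We claim that $\Lambda_k\to0$. Define $\Pi_0=1$ and $\Pi_n=\exp(z_n)\sum_{j<n}\beta_{n-j}\Pi_j$. After the replacement, iterating \eqref{y} gives
\[
1+y_0=\sum_{n=0}^k\Pi_n\Big\{1+\sum_{i>k}\beta_{i-n}e_{-i}^2(1+y_{-i})\Big\}.
\]
The inner sum is at most $\rho^{k-n}\Gamma_k$, where $\Gamma_k$ is finite by \eqref{frac} and its law does not depend on $k$. On the event $\sum\Pi_n=\infty$ we have $y_0\to\infty$. On its complement, $\sum_{n\le k}\Pi_n\rho^{k-n}\to0$. Hence $w\to1-1/\sum_n\Pi_n$ in probability. The same holds for $w'$, which proves the claim.

It follows that $\sum_{k<m}\{\Lambda_k-2\Var(w)\}<0$ for all large $m$. For each such $m$, \eqref{dir} is negative for all small $\epsilon$.

By the strict Cauchy--Schwarz inequality, $f_*(x)<f_*(0)$ for $x\ne0$. The mean value theorem gives the second assertion.
\end{proof}

\begin{proof}[Proof of (ii)]
Now every $\beta_i$ is proportional to $\eta$. For small $\eta$ the process has finite variance, and \eqref{y} gives $\E w\le\E y_0=O(\eta)$. Since $\E e_0^4=\infty$, the quantity $\chi(1/\eta)=\E\min(1,\eta^2e_0^4)$ satisfies $\eta^2=o(\chi(1/\eta))$.

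Fix $k$ and put $\Xi=\prod_{j=1}^k\{g(u_{-j})/\omega_1\}$, which is bounded and has mean $1$. Since $ww'\ge0$,
\[
\E[(w-w')^2\mid E_k]\le2\E(\Xi w^2).
\]
Let $y^\circ$ be the part of the sum for $y_0$ in \eqref{y} with $i>k$. Put $w^\circ=y^\circ/(1+y^\circ)$ and $Z=w^2-(w^\circ)^2\ge0$. Since $w^\circ$ is independent of $e_{-1},\dots,e_{-k}$,
\begin{equation}\label{gap}
\Var(w)-\E(\Xi w^2)=\E Z-\E(\Xi Z)+O(\eta^2).
\end{equation}
On $\{y^\circ\le1\}$ we have $w-w^\circ\ge\min(1,\beta_1e_{-1}^2)/6$. This event is independent of $e_{-1}$ and its probability tends to one. So $\E Z\ge\E(w-w^\circ)^2\ge c\chi(1/\eta)$.

On the other hand, $w-w^\circ\le\min(1,y_0-y^\circ)$, and hence
\[
Z=(w-w^\circ)^2+2w^\circ(w-w^\circ)
\le c\sum_{i=1}^k\big\{\min(1,\eta^2e_{-i}^4)+\eta e_{-i}^2(y_{-i}+w^\circ)\big\}.
\]
The variable $e_{-i}$ is independent of $y_{-i}$ and $w^\circ$, so
\[
\E(\Xi Z)\le c\,\E\{g(u_0)\min(1,\eta^2e_0^4)\}+O(\eta^2).
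\]
For every $x>0$, the expectation on the right is at most $\eta^2x^2+\chi(1/\eta)\sup_{u>\log x}g(u)$. Since $g$ vanishes at infinity, $\E(\Xi Z)=o(\chi(1/\eta))$. Thus \eqref{gap} is positive for small $\eta$, and every term of \eqref{dir} is negative.
\end{proof}

\begin{proof}[Proof of (iii)]
With $\kappa>2$ degrees of freedom,
\[
f(x)=c\exp(x/2)\{1+\exp(x)/(\kappa-2)\}^{-(\kappa+1)/2}.
\]
This density is log-concave, so $f_*$ is positive and log-concave. Together with $f_*(\epsilon)<f_*(0)$, this gives $f_*'(\epsilon)<0$.

The function $f$ is bounded and analytic on the strip $|\operatorname{Im}x|<\pi/2$. Also, $y_0$ is a multi-affine function of $\exp(u_{-1}),\dots,\exp(u_{-k})$ with nonnegative coefficients. When $|\operatorname{Im}u_{-j}|<\pi/(2k)$ for all $j\le k$, we therefore have $\operatorname{Re}y_0\ge0$, and $w$ is bounded and analytic. Substituting $u_{-j}'=u_{-j}+\epsilon x_j$ with $x\in[-1,1]^k$ shows that \eqref{dir} is real analytic in $\epsilon>0$. For $m\ge m_0$ it is not identically zero, by the proof of (i), so its zeros are isolated.
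\end{proof}

\section*{References}
{\small
\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item Berkes I, Horv\'ath L. \emph{The rate of consistency of the quasi-maximum likelihood estimator}, Statistics \& Probability Letters, 2003, 61: 133--143.
\item Berkes I, Horv\'ath L, Kokoszka P. \emph{GARCH processes: structure and estimation}, Bernoulli, 2003, 9: 201--227.
\item Bougerol P, Picard N. \emph{Stationarity of GARCH processes and of some nonnegative time series}, Journal of Econometrics, 1992, 52: 115--127.
\item Brock W A, Dechert W D, Scheinkman J A, LeBaron B. \emph{A test for independence based on the correlation dimension}, Econometric Reviews, 1996, 15: 197--235.
\item Caporale G M, Ntantamis C, Pantelidis T, Pittis N. \emph{The BDS test as a test for the adequacy of a GARCH(1,1) specification: a Monte Carlo study}, Journal of Financial Econometrics, 2005, 3: 282--309.
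\item Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. \emph{Double/debiased machine learning for treatment and structural parameters}, Econometrics Journal, 2018, 21: C1--C68.
\item Costello K P, Tao T, Vu V. \emph{Random symmetric matrices are almost surely nonsingular}, Duke Mathematical Journal, 2006, 135: 395--413.
\item De Lima P J F. \emph{Nuisance parameter free properties of correlation integral based statistics}, Econometric Reviews, 1996, 15: 237--259.
\item De Lima P J F. \emph{On the robustness of nonlinearity tests to moment condition failure}, Journal of Econometrics, 1997, 76: 251--280.
\item Feller W. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\item Fernandes M, Preumont P Y. \emph{The finite-sample size of the BDS test for GARCH standardized residuals}, Brazilian Review of Econometrics, 2012, 32: 241--260.
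\item Francq C, Zako\"ian J M. \emph{Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes}, Bernoulli, 2004, 10: 605--637.
\item Genest C, Ghoudi K, R\'emillard B. \emph{Rank-based extensions of the Brock, Dechert, and Scheinkman test}, Journal of the American Statistical Association, 2007, 102: 1363--1376.
\item Hall P, Yao Q. \emph{Inference in ARCH and GARCH models with heavy-tailed errors}, Econometrica, 2003, 71: 285--317.
\item Huang X, Shang H L, Pitt D. \emph{A model sufficiency test using permutation entropy}, arXiv:2112.08636, 2021.
\item Jakubowski A. \emph{Principle of conditioning in limit theorems for sums of random variables}, Annals of Probability, 1986, 14: 902--915.
\item Lai D. \emph{Asymptotic distribution of the estimated BDS statistic from the residuals of location-scale type processes}, Statistics, 2000, 34: 117--135.
\item Luo W, Bai Z, Hu J, Wang C. \emph{Revised BDS test}, arXiv:2403.05411, 2024.
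\item Luo W, Bai Z, Zheng S, Hui Y. \emph{A modified BDS test}, Statistics \& Probability Letters, 2020, 164: 108794.
\item Mikosch T, Straumann D. \emph{Stable limits of martingale transforms with application to the estimation of GARCH parameters}, Annals of Statistics, 2006, 34: 493--522.
\item Peng L, Yao Q. \emph{Least absolute deviations estimation for ARCH and GARCH models}, Biometrika, 2003, 90: 967--975.
\item Wu W B. \emph{Nonlinear system theory: another look at dependence}, Proceedings of the National Academy of Sciences, 2005, 102: 14150--14154.
\end{enumerate}}

\end{document}
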